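\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coh}{coh}

\title[Universally Optimal Directions]{Universally Optimal Directions for Neural Networks under Gaussian Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

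\begin{document}

\begin{abstract}
A depth-2 network is a sum of ridge functions. We ask which $r$ directions such
a sum should use to approximate a radial function under Gaussian measure, and
whether the answer depends on the function. We show that every sharp
configuration of lines is exactly optimal for all radial functions at once, with
no restriction on activations or weights. Examples are equally spaced lines in
the plane, equiangular tight frames, the $E_8$ roots and the minimal vectors of
the Leech lattice. This follows from an error bound, valid for every dimension
$d$ and every $r$, which extends the Cohn--Kumar theorem on sharp configurations
of lines to weights of arbitrary sign. We also prove two negative results.
Universally optimal directions exist for $r\le d+1$, but not for
$d+2\le r\le d+c\sqrt d$. Moreover, under a mild condition on the density, a
rotation-invariant measure admits a universally optimal pair of directions if
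and only if it is a scale mixture of Gaussians.
\end{abstract}
\maketitle

\section{Introduction}

Neural networks with one hidden layer are universal
approximators~\cite{Cybenko}, but the best network of a given size is rarely
known. Once the directions of the hidden weight vectors are fixed, finding the
best sum of ridge functions is a linear problem. Choosing the directions is not.

Radial functions have long been a test case. Building on work of Davison and
Gr\"unbaum in tomography~\cite{DG}, Donoho and Johnstone~\cite{DJ} analyzed
their approximation under the Gaussian measure on the plane, using equally
spaced directions. For Lebesgue measure on the disc, Oskolkov~\cite{Oskolkov}
related the choice of directions to optimal quadrature and found that equal
spacing gives the optimal order of approximation; see~\cite{KLM} for order
estimates on the ball.

In high dimension, Eldan and Shamir~\cite{ES} used a radial function to separate
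depth~2 from depth~3. Adapting the method of Daniely~\cite{Daniely}, Bortolotto,
Ganacim and Oliveira~\cite{BGO} obtained such a separation under the standard
Gaussian measure. They proved that a radial function with substantial mass in
high Hermite degrees is far from every short sum of ridge functions of bounded
norm. Zhu and Ren~\cite{ZR} prove lower bounds on cubes without the norm
restriction, and report that it has also been removed in the setting
of~\cite{BGO}.

\medskip

These results concern how many directions are needed. Here we ask which
directions are best, and whether they depend on the target.

We begin with notation. Throughout, $d\ge2$ and $r\ge2$. We write $\gamma$ and
$\gamma^d$ for the standard Gaussian measures on $\R$ and $\R^d$, and $P_n$ for
the orthogonal projection onto the Hermite polynomials of total degree $n$. The
ridge function with profile $g$ and direction $v\in\Sd$ is $g^v(x)=g(\ip vx)$.
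For $\bv=(v_1,\ldots,v_r)\in(\Sd)^r$, set
\[
  \Err(F;\bv)=\inf_{g_1,\ldots,g_r\in L^2(\gamma)}
  \biggl\|F-\sum_{j=1}^r g_j^{v_j}\biggr\|_{L^2(\gamma^d)}^2 .
\]
We call $\bw\in(\Sd)^r$ \emph{universal} if $\Err(F;\bw)\le\Err(F;\bv)$ for
every radial $F\in L^2(\gamma^d)$ and every $\bv\in(\Sd)^r$.

A finite subset of $\Sd$ is a spherical $m$-design if every polynomial of degree
at most $m$ has the same average over it as over $\Sd$. Suppose that
$w_1,\ldots,w_r$ span distinct lines, and let $s$ be the cardinality of
$\{\pm\ip{w_i}{w_j}:i\ne j\}$. Following the terminology of Cohn and
Kumar~\cite{CK}, we call $\bw$ \emph{sharp} if $\{\pm w_1,\ldots,\pm w_r\}$ is a
spherical $(2s-1)$-design.

Our bound involves two sequences indexed by even $n\ge0$. The first is
$K_n=\E[V_1^n]$, where $V$ is uniform on $\Sd$, as in~\cite{BGO}. For the
second, let $D_j=\binom{d+j-1}{j}$ and let $\ell\ge1$ be the least integer with
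$r\le D_\ell$. There are unique nodes $\tau_1<\cdots<\tau_\ell$ and positive
weights $\omega_1,\ldots,\omega_\ell$ such that
\begin{equation}\label{eq:quadrature}
  \E[p(V_1)]=\frac{p(1)+p(-1)}{2r}+\sum_{i=1}^\ell\omega_i\,p(\tau_i)
  \qquad\text{whenever }\deg p\le2\ell-1 .
\end{equation}
This is a quadrature rule of Levenshtein~\cite{Levenshtein}, which we rederive
in Lemma~\ref{lem:orthogonal}. With $0^0=1$, define
\[
  \Lambda_n=\frac1r+\sum_{i=1}^\ell\omega_i\tau_i^n .
\]
This number depends only on $d$, $r$ and $n$.

\begin{theorem}\label{thm:main}
For every radial $F\in L^2(\gamma^d)$ and every $\bv\in(\Sd)^r$,
\begin{equation}\label{eq:main}
  \Err(F;\bv)\ge\sum_{n\ \mathrm{even}}
  \Bigl(1-\frac{K_n}{\Lambda_n}\Bigr)\norm{P_nF}^2_{L^2(\gamma^d)} .
\end{equation}
\begin{enumerate}
\item[\textup{(i)}] If $\bv$ is sharp, then equality holds for every radial $F$.
In particular, every sharp configuration is universal.
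\item[\textup{(ii)}] If equality holds for one radial $F$ that is not a
polynomial of degree less than $2\ell$, then $\bv$ is sharp.
\end{enumerate}
\end{theorem}

The table lists some sharp configurations; see~\cite{CK,Levenshtein} for more.
In each case, Theorem~\ref{thm:main} gives the exact distance from every radial
function to the set of all sums of $r$ ridge functions.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Configuration & $d$ & $r$ & $r\Lambda_n$ for even $n\ge2$\\
\hline
Equally spaced lines & $2$ & any & $\sum_{j=0}^{r-1}\cos^n(\pi j/r)$\\
Orthonormal vectors & any & $\le d$ & $1$\\
Regular simplex & any & $d+1$ & $1+d^{1-n}$\\
Any equiangular tight frame & & & $1+(r-1)\bigl(\frac{r-d}{d(r-1)}\bigr)^{n/2}$\\
Mutually unbiased bases & $4^k$ & $d(d+2)/2$ & $1+\frac12d^{2-n/2}$\\
$E_8$ roots & $8$ & $120$ & $1+56\cdot2^{-n}$\\
Leech minimal vectors & $24$ & $98280$ & $1+4600\cdot2^{-n}+47104\cdot4^{-n}$\\
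\hline
\end{tabular}
\end{center}

The proof also shows how to improve a given network without knowing the target:
average its profiles and move its directions to a sharp configuration.

\begin{theorem}\label{thm:rearrangement}
Let $\bw\in(\Sd)^r$ be sharp. Let $\bv\in(\Sd)^r$ and
$g_1,\ldots,g_r\in L^2(\gamma)$, and set
$\bar g(t)=\frac1{2r}\sum_j\bigl(g_j(t)+g_j(-t)\bigr)$. Then, for every radial
$F\in L^2(\gamma^d)$,
\[
  \biggl\|F-\sum_{j=1}^r\bar g^{w_j}\biggr\|_{L^2(\gamma^d)}
  \le\biggl\|F-\sum_{j=1}^r g_j^{v_j}\biggr\|_{L^2(\gamma^d)} .
\]
The inequality is strict unless $\bv$ is sharp or $\bar g$ is a polynomial of
degree less than $2\ell$.
\end{theorem}

For the ReLU activation $\sigma(t)=\max(t,0)$, this identifies global minimizers
of a nonconvex training loss.

\begin{corollary}\label{cor:relu}
Let $\bw\in(\Sd)^r$ be sharp with $\sum_jw_j=0$, and let $F\in L^2(\gamma^d)$ be
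radial. Among all networks $\sum_{j=1}^ra_j\sigma^{v_j}$ with $a_j\in\R$ and
$v_j\in\Sd$, the distance to $F$ is minimized by a multiple of
$\mathcal N=\sum_j\sigma^{w_j}$. If $\int F(x)\norm{x}\,d\gamma^d(x)\ne0$, then
the directions of every minimizer form a sharp configuration.
\end{corollary}

\begin{proof}
Let $\bar a$ be the mean of the $a_j$. Then $\bar g(t)=\bar a|t|/2$, and
$\sum_j\bar g^{w_j}=\bar a\mathcal N$ because $\sum_jw_j=0$. By
Theorem~\ref{thm:rearrangement}, the projection of $F$ onto $\R\mathcal N$ is a
minimizer. The rotational average of $\mathcal N$ is a positive multiple of
$\norm{x}$, so under the last hypothesis the minimal distance is less than
$\norm{F}$. Every minimizer then has $\bar a\ne0$ and gives equality in
Theorem~\ref{thm:rearrangement}.
\end{proof}

The corollary applies to the regular simplex and to regular polygons with an odd
number of vertices. It also applies to the $E_8$ and Leech lattices. Each has an
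automorphism $U$ with $I+U+U^2=0$~\cite{CS}, so its lines can be represented by
triples $w,Uw,U^2w$ with sum zero.

By Theorem~\ref{thm:main}, universal configurations exist for every $r\le d+1$.
In high dimension, this fails as soon as one more direction is added.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that no $\bw\in(\Sd)^r$ is universal
when $d+2\le r\le d+c\sqrt d$.
\end{theorem}

Our last result shows that universality is a Gaussian phenomenon. For a
rotation-invariant probability measure $\mu$, define universality for $\mu$ by
measuring errors in $L^2(\mu)$ and allowing all radial and ridge functions in
that space. Call $\mu$ \emph{regular} if it has a density that vanishes outside
an open ball $\Omega$ centered at the origin and is bounded away from zero on
compact subsets of $\Omega$. We allow $\Omega=\R^d$.

\begin{theorem}\label{thm:mixtures}
For a regular rotation-invariant probability measure $\mu$ on $\R^d$, the
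following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Some pair of directions is universal for $\mu$.
\item[\textup{(ii)}] Every sharp configuration is universal for $\mu$.
\item[\textup{(iii)}] $\mu$ is the law of $\theta X$, where $X\sim\gamma^d$ and
$\theta>0$ is independent of $X$.
\end{enumerate}
\end{theorem}

For example, equally spaced lines in the plane are optimal for all radial targets
under every Student distribution. Under the uniform measure on a disc or a ball,
even the best angle between two directions depends on the target. Schoenberg's
characterization of Gaussian scale mixtures~\cite{Schoenberg38} involves all
dimensions at once, whereas Theorem~\ref{thm:mixtures} involves only one.

The proof of Theorem~\ref{thm:main} reduces to minimizing the energy
$\sum_{i,j}c_ic_j\ip{v_i}{v_j}^n$ subject to $\sum_jc_j=1$. Energies with equal
weights are treated by the linear programming method of Yudin~\cite{Yudin} and
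Cohn and Kumar~\cite{CK}. Bounds for all cardinalities appear in~\cite{BDHSS},
and bounds for positive weights in~\cite{BBDHSS}. The method replaces $t^n$ by a
smaller polynomial and discards the off-diagonal remainder terms, which is not
permitted when $c_ic_j<0$. In our problem negative weights can help. For
instance, three nearly parallel directions in the plane represent $\norm{x}^2$
exactly, using large coefficients of alternating sign.

We therefore keep the remainder and write it as a sum of squares of positive
definite kernels. Each square is bounded below, for weights of any sign, by an
inequality of Vyb\'iral~\cite{Vybiral}, and all these bounds are attained
together at a sharp configuration. Vyb\'iral's inequality was applied to sums of
squares of kernels in~\cite{KV}, to bound quadrature errors, and a related
comparison of trace and rank is used in~\cite{ZR}.

Section~\ref{sec:hermite} expresses the error through these energies, and
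Section~\ref{sec:quadrature} constructs the decomposition of $t^n$.
Theorems~\ref{thm:main} and~\ref{thm:rearrangement} are proved in
Section~\ref{sec:energy}, Theorem~\ref{thm:gap} in Section~\ref{sec:failure},
and Theorem~\ref{thm:mixtures} in Section~\ref{sec:mixtures}.

\section{Hermite Expansions and the Approximation Error}\label{sec:hermite}

In this section we separate the role of the target from that of the directions.
Let $e_n=h_n/\sqrt{n!}$ be the orthonormal Hermite polynomials in $L^2(\gamma)$.
We use two standard facts; see~\cite[Section~2]{BGO}. The functions $e_n^v$,
$v\in\Sd$, span the range of $P_n$, and
\begin{equation}\label{eq:gram}
  \ip{e_n^v}{e_m^w}_{L^2(\gamma^d)}=\delta_{nm}\ip vw^n .
\end{equation}
Let $\Pi_{\Rad}$ denote averaging over $O(d)$, which is the orthogonal projection
onto the radial functions.

\begin{lemma}\label{lem:radial}
The functions $f_n=K_n^{-1/2}\,\E[e_n^V]$, for even $n$, form an orthonormal
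basis of the radial functions in $L^2(\gamma^d)$. They satisfy
$\ip{f_n}{e_m^v}=\delta_{nm}\sqrt{K_n}$ for every $v\in\Sd$.
\end{lemma}

\begin{proof}
For every $v$ we have $\Pi_{\Rad}e_n^v=\E[e_n^V]$, which vanishes for odd $n$.
The $e_n^v$ span a dense subspace, so the $f_n$ span a dense subspace of the
radial functions. For even $n$, \eqref{eq:gram} gives
$\ip{\E[e_n^V]}{e_m^v}=\delta_{nm}K_n$. Averaging this over $v$ gives
orthonormality.
\end{proof}

For $\bv\in(\Sd)^r$ and $c\in\R^r$, write
\[
  t_{ij}=\ip{v_i}{v_j},\qquad I_n(\bv,c)=\sum_{i,j=1}^rc_ic_jt_{ij}^n\ge0 .
\]
Expand a radial target as $F=\sum_na_nf_n$, so that $a_n^2=\norm{P_nF}^2$. Expand
the profiles as $g_j=\sum_nc^{(n)}_je_n$, and set $m_n=\sum_jc_j^{(n)}$. By
\eqref{eq:gram} and Lemma~\ref{lem:radial},
\begin{equation}\label{eq:expansion}
\begin{aligned}
  \biggl\|F-\sum_jg_j^{v_j}\biggr\|^2
  ={}&\sum_{n\ \mathrm{even}}
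  \Bigl(a_n^2-2a_n\sqrt{K_n}\,m_n+I_n(\bv,c^{(n)})\Bigr)\\
  &+\sum_{n\ \mathrm{odd}}I_n(\bv,c^{(n)}).
\end{aligned}
\end{equation}
Each summand is the squared norm of one Hermite component of the error. For even
$n$, define
\[
  \Phi_n(\bv)=\max_{c\in\R^r}\Bigl(2\sum_jc_j-I_n(\bv,c)\Bigr).
\]
The maximum exists because this quadratic polynomial in $c$ is bounded above by
$1/K_n$, as the summand with $a_n=K_n^{-1/2}$ shows.

\begin{proposition}\label{prop:error}
For every radial $F\in L^2(\gamma^d)$,
\[
  \Err(F;\bv)=\sum_{n\ \mathrm{even}}\bigl(1-K_n\Phi_n(\bv)\bigr)\norm{P_nF}^2 .
\]
Hence $\bw$ is universal if and only if it maximizes $\Phi_n$ for every even $n$.
\end{proposition}

\begin{proof}
By scaling, the minimum of the $n$-th even summand of \eqref{eq:expansion} is
$a_n^2(1-K_n\Phi_n(\bv))$. This gives the lower bound. For the upper bound, use
minimizing coefficients for even $n\le N$, set all other coefficients to zero,
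and let $N\to\infty$. The last assertion follows by taking $F=f_n$.
\end{proof}

\section{Gegenbauer Polynomials and the Quadrature Rule}\label{sec:quadrature}

Let $Z_j$ be the Gegenbauer polynomial for which $Z_j(\ip uv)$ is the reproducing
kernel of the spherical harmonics of degree $j$, with respect to the uniform
probability measure. It has degree $j$, the parity of $j$, and a positive leading
coefficient. With $D_{-1}=D_{-2}=0$,
\[
  Z_0=1,\qquad Z_j(1)=D_j-D_{j-2},\qquad
  \E[Z_i(V_1)Z_j(V_1)]=\delta_{ij}Z_j(1).
\]
If $v_1,\ldots,v_r$ span distinct lines, then $\{\pm v_j\}$ is a $(2s-1)$-design
exactly when $\sum_{i,j}Z_k(t_{ij})=0$ for $k=2,4,\ldots,2s-2$; see~\cite{DGS}.

A polynomial $p$ is \emph{positive definite} if it is a nonnegative combination
of the $Z_j$. By Schoenberg's theorem~\cite{Schoenberg42}, this holds if and only
if $(p(t_{ij}))_{i,j}$ is positive semidefinite for every finite configuration in
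$\Sd$. The polynomial $t$ is positive definite, and the Schur product theorem
shows that the class is closed under multiplication.

Consider the linear functional
\[
  L(p)=\E[p(V_1)]-\frac{p(1)+p(-1)}{2r},
\]
which vanishes on odd polynomials. The next two lemmas are essentially
known~\cite{DGS,Levenshtein}. We prove them in the form that we need.

\begin{lemma}\label{lem:orthogonal}
There are monic polynomials $A_0,\ldots,A_\ell$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] $A_j$ is a combination of $Z_j,Z_{j-2},\ldots$ with strictly
positive coefficients.
\item[\textup{(b)}] $L(A_jp)=0$ whenever $\deg p<j$. Also $L(A_j^2)>0$ for
$j<\ell$, while $L(A_\ell^2)\le0$, with equality only if $r=D_\ell$.
\item[\textup{(c)}] $A_0=1$, $A_1=t$, and $tA_j=A_{j+1}+b_jA_{j-1}$ with $b_j>0$
for $1\le j<\ell$.
\end{enumerate}
The rule \eqref{eq:quadrature} exists and is unique, and its nodes are the zeros
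of $A_\ell$.
\end{lemma}

\begin{proof}
Let $Y_j=Z_j+Z_{j-2}+\cdots$, with $Y_{-1}=Y_{-2}=0$. Then $Y_j(1)=D_j$, and
$\E[Y_j(V_1)p(V_1)]=p(1)$ if $p$ has degree at most $j$ and the parity of $j$.
For $0\le j\le\ell$, put
\[
  \tilde A_j=Z_j+\beta_jY_{j-2},\qquad
  \beta_j=\frac{D_j-D_{j-2}}{r-D_{j-2}}>0,
\]
so that $\tilde A_j(1)=r\beta_j$. Let $\deg p<j$. If $p$ has the parity of $j$,
then $L(\tilde A_jp)=\beta_jp(1)-\beta_jp(1)=0$. If $p$ has the opposite parity,
then $\tilde A_jp$ is odd and again $L(\tilde A_jp)=0$. Consequently
\[
  L(\tilde A_j^2)=L(\tilde A_jZ_j)=(1-\beta_j)Z_j(1)
  =\frac{r-D_j}{r-D_{j-2}}\,Z_j(1).
\]
Dividing $\tilde A_j$ by its leading coefficient gives (a) and (b). Expanding
$tA_j-A_{j+1}$ in the $L$-orthogonal basis $A_0,\ldots,A_j$ gives (c), with
$b_j=L(A_j^2)/L(A_{j-1}^2)$.

By (c), $A_\ell$ is the characteristic polynomial of a symmetric tridiagonal
matrix with off-diagonal entries $\sqrt{b_j}>0$. It therefore has simple real
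zeros $\tau_1,\ldots,\tau_\ell$. Let $l_i$ be the corresponding Lagrange
polynomials. Dividing $p$ by $A_\ell$ and using (b) proves \eqref{eq:quadrature}
with $\omega_i=L(l_i)$. By (b), $L(p^2)>0$ for every nonzero $p$ of degree less
than $\ell$, so $\omega_i=L(l_i^2)>0$.

Finally, the monic polynomial $B$ whose zeros are the nodes of any such rule is
$L$-orthogonal to all polynomials of degree less than $\ell$. Thus
$L((B-A_\ell)^2)=0$, so $B=A_\ell$. The nodes determine the weights.
\end{proof}

From now on we write $A=A_\ell$.

\begin{lemma}\label{lem:sharp}
If $\bv$ is sharp, then $r^{-2}\sum_{i,j}t_{ij}^n=\Lambda_n$ for every even $n$.
\end{lemma}

\begin{proof}
The measure $\nu=(2r^2)^{-1}\sum_{i\ne j}(\delta_{t_{ij}}+\delta_{-t_{ij}})$ has
exactly $s$ atoms. Apply the design property to $x\mapsto p(\ip{v_i}x)$ and
average over $i$. This gives $L(p)=\int p\,d\nu$ whenever $\deg p\le2s-1$. If
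$\ell<s$, we would get $L(A^2)=\int A^2\,d\nu>0$, contradicting
Lemma~\ref{lem:orthogonal}(b). Hence $s\le\ell$.

Let $B$ be the monic polynomial of degree $s$ that vanishes at the atoms. It has
the parity of $s$, so the functions $B(\ip{v_i}{\cdot})$ on $\Sd$ lie in the span
of the spherical harmonics of degrees $s,s-2,\ldots$, which has dimension $D_s$.
Evaluation at the $v_j$ shows that they are linearly independent. Hence
$r\le D_s$, and $s=\ell$. By the uniqueness of \eqref{eq:quadrature},
$\nu=\sum_i\omega_i\delta_{\tau_i}$, which proves the lemma.
\end{proof}

We now divide $t^n$ by $A^2$. The remainder is the Hermite interpolant used
in~\cite{CK}, and dividing by $A$ twice follows the conductivity argument of that
paper. We also need to know the signs of the coefficients of the quotient.

\begin{lemma}\label{lem:decomposition}
For every even $n$ there are an even positive definite polynomial $H$ of degree
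less than $2\ell$ and finitely many numbers $s_k\ge0$ such that
\begin{equation}\label{eq:decomposition}
  t^n=H(t)+\sum_{k\ge0}s_k\bigl(t^kA(t)\bigr)^2 .
\end{equation}
If $\ell\ge2$ and $n\ge2\ell$, then $s_0>0$ and the coefficients of
$Z_2,Z_4,\ldots,Z_{2\ell-2}$ in $H$ are strictly positive.
\end{lemma}

\begin{proof}
For every $m\ge0$, write
\[
  t^m=R_m+AQ_m,\qquad R_m=\sum_{j=0}^{\ell-1}\kappa_{m,j}A_j .
\]
We have $R_0=A_0$ and $Q_0=0$. Multiplying by $t$ and using
Lemma~\ref{lem:orthogonal}(c) gives
\[
  \kappa_{m+1,j}=\kappa_{m,j-1}+b_{j+1}\kappa_{m,j+1},\qquad
  Q_{m+1}=tQ_m+\kappa_{m,\ell-1},
\]
where terms whose second index lies outside $\{0,\ldots,\ell-1\}$ are omitted.
Thus $\kappa_{m,j}$ is a positively weighted count of the $m$-step walks from $0$
to $j$ on the path $\{0,\ldots,\ell-1\}$. In particular, $R_m$ is positive
definite and $Q_m$ has nonnegative coefficients. If $\ell\ge2$, then
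$\kappa_{m,j}>0$ whenever $m-j$ is even and nonnegative.

Write $Q_n=\sum_mq_mt^m$ and divide each $t^m$ by $A$ again. We obtain
\[
  t^n=H+A^2S,\qquad H=R_n+A\sum_mq_mR_m,\qquad S=\sum_mq_mQ_m .
\]
Since $A$ is positive definite, so is $H$, and $\deg H<2\ell$. The coefficients
of $S$ are nonnegative. As $t^n$ and $A^2$ are even, uniqueness of division shows
that $H$ and $S$ are even. Writing $S=\sum_ks_kt^{2k}$ gives
\eqref{eq:decomposition}.

Suppose that $\ell\ge2$ and $n\ge2\ell$. Since $q_{n-\ell}=1$,
\[
  s_0\ge Q_{n-\ell}(0)=\kappa_{n-\ell-1,\ell-1}>0 .
\]
Likewise, $H$ is the sum of a positive definite polynomial and
$\kappa_{n-\ell,\ell-2}A_\ell A_{\ell-2}$, where $\kappa_{n-\ell,\ell-2}>0$. By
Lemma~\ref{lem:orthogonal}(a), $A_\ell A_{\ell-2}$ is a positive combination of
all products $Z_aZ_b$ with $a\le\ell$ and $b\le\ell-2$ of the parity of $\ell$.
Each such product is positive definite and has a positive coefficient at
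$Z_{a+b}$. The sums $a+b$ take every value $2,4,\ldots,2\ell-2$.
\end{proof}

\begin{remark}\label{rem:comparison}
Since $|V_1|\le1$, we have $L((t^kA)^2)\le L(A^2)\le0$, and the first inequality
is strict for $k\ge1$. Applying $L$ to \eqref{eq:decomposition} gives
\[
  \Lambda_n-K_n=-\sum_ks_kL\bigl((t^kA)^2\bigr)\ge0 .
\]
So every coefficient in \eqref{eq:main} is nonnegative. As $\Lambda_n\ge1/r$ and
$K_n$ is nonincreasing, \eqref{eq:main} implies
\[
  \Err(F;\bv)\ge(1-rK_{n_0})\sum_{n\ge n_0}\norm{P_nF}^2
\]
for even $n_0$. This version of~\cite[Theorem~1.1]{BGO} without a norm
restriction also follows directly from Vyb\'iral's inequality, and we claim no
novelty for it.

The coefficient in \eqref{eq:main} is strictly larger than $1-rK_n$ whenever
$r>d$. It is also positive whenever $r<D_{n/2}$, because then $n\ge2\ell$ and
$s_{n/2-\ell}=1$. For fixed $d$, this covers $r$ up to order $n^{d-1}$, whereas
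$1-rK_n$ is positive only up to order $n^{(d-1)/2}$.
\end{remark}

\section{Signed Energy Estimates and Universality}\label{sec:energy}

The following inequality is a case of~\cite[Theorem~1]{Vybiral}. We give a proof
by traces, as in~\cite{Khare}, because we need the case of equality.

\begin{lemma}\label{lem:trace}
Let $B\ne0$ be a positive definite polynomial. For all $m\ge1$,
$v_1,\ldots,v_m\in\Sd$ and $c\in\R^m$,
\[
  \sum_{i,j=1}^mc_ic_jB(t_{ij})^2\ge\frac{B(1)^2}{m}\Bigl(\sum_jc_j\Bigr)^2 .
\]
If equality holds and $\sum_jc_j\ne0$, then the $c_j$ are all equal and
$B(t_{ij})=0$ for $i\ne j$.
\end{lemma}

\begin{proof}
Write $(B(t_{ij}))=G^tG$ for an $m\times m$ matrix $G$. Let
$C=\operatorname{diag}(c)$ and $M=GCG^t$. Then $M$ is symmetric,
$\tr M=B(1)\sum_jc_j$, and $\tr M^2$ is the left-hand side. The inequality is
therefore $(\tr M)^2\le m\tr M^2$. Since $B(1)>0$, equality with
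$\sum_jc_j\ne0$ forces $M=\lambda I$ for some $\lambda\ne0$. Then $G$ and $C$ are
invertible and $G^tG=\lambda C^{-1}$, which gives both conclusions.
\end{proof}

\begin{proposition}\label{prop:energy}
For every even $n$, every $\bv\in(\Sd)^r$ and every $c\in\R^r$,
\[
  I_n(\bv,c)\ge\Lambda_n\Bigl(\sum_jc_j\Bigr)^2 .
\]
Equality holds if $\bv$ is sharp and the $c_j$ are all equal. When $n\ge2\ell$
and $\sum_jc_j\ne0$, it holds only in that case.
\end{proposition}

\begin{proof}
Since $I_n\ge0$, we may assume that $\sum_jc_j=1$. Write $H=\sum_k\eta_kZ_k$ in
\eqref{eq:decomposition}. As $\eta_k\ge0$ and each $Z_k$ is positive definite,
\begin{equation}\label{eq:low}
  \sum_{i,j}c_ic_jH(t_{ij})\ge\eta_0=\E[H(V_1)]
  =\frac{H(1)}r+\sum_i\omega_i\tau_i^n .
\end{equation}
The last step uses \eqref{eq:quadrature} and $H(\tau_i)=\tau_i^n$. Each $t^kA$ is
positive definite, so Lemma~\ref{lem:trace} gives
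\begin{equation}\label{eq:high}
  \sum_ks_k\sum_{i,j}c_ic_j\bigl(t_{ij}^kA(t_{ij})\bigr)^2
  \ge\frac1r\sum_ks_kA(1)^2=\frac{1-H(1)}r .
\end{equation}
Adding \eqref{eq:low} and \eqref{eq:high} proves the inequality.
Lemma~\ref{lem:sharp} gives equality for sharp configurations with equal weights.

Suppose now that $n\ge2\ell$ and that equality holds. If $\ell=1$, then $A=t$ and
$\Lambda_n=1/r$. Lemma~\ref{lem:trace} with $B=t^{n/2}$ shows that the weights
are equal and the $v_j$ are orthonormal, so $\bv$ is sharp.

If $\ell\ge2$, then $s_0>0$. Equality in \eqref{eq:high} shows that the weights
are equal and that $A(t_{ij})=0$ for $i\ne j$. The zeros of $A$ are symmetric
about the origin and $A(1)>0$, so the $v_j$ span distinct lines and $s\le\ell$.
Since $\eta_2,\eta_4,\ldots,\eta_{2\ell-2}>0$, equality in \eqref{eq:low} gives
$\sum_{i,j}Z_k(t_{ij})=0$ for $k=2,4,\ldots,2\ell-2$. Thus $\{\pm v_j\}$ is a
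$(2\ell-1)$-design, and $\bv$ is sharp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:energy} gives
\[
  \Phi_n(\bv)\le\max_{m\in\R}\,(2m-\Lambda_nm^2)=1/\Lambda_n .
\]
If $\bv$ is sharp, equality is attained at $c_j=1/(r\Lambda_n)$. Together with
Proposition~\ref{prop:error}, this proves \eqref{eq:main} and (i).

Under the hypothesis of (ii), there is an even $n\ge2\ell$ with $P_nF\ne0$, and
for this $n$ we must have $\Phi_n(\bv)=1/\Lambda_n$. A maximizing vector $c$ then
satisfies $\sum_jc_j=1/\Lambda_n\ne0$ and gives equality in
Proposition~\ref{prop:energy}. Hence $\bv$ is sharp.
\end{proof}

For sharp $\bv$, the infimum defining $\Err(F;\bv)$ is attained by giving every
direction the profile
\[
  g=\sum_{n\ \mathrm{even}}\frac{a_n\sqrt{K_n}}{r\Lambda_n}\,e_n,
\]
which belongs to $L^2(\gamma)$ because $K_n\le1\le r\Lambda_n$.

\begin{proof}[Proof of Theorem~\ref{thm:rearrangement}]
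In the notation of \eqref{eq:expansion},
$\bar g=r^{-1}\sum_{n\ \mathrm{even}}m_ne_n$. By \eqref{eq:expansion} and
Lemma~\ref{lem:sharp}, the square of the right-hand side minus the square of the
left-hand side equals
\[
  \sum_{n\ \mathrm{even}}\bigl(I_n(\bv,c^{(n)})-\Lambda_nm_n^2\bigr)
  +\sum_{n\ \mathrm{odd}}I_n(\bv,c^{(n)}).
\]
Every term is nonnegative by Proposition~\ref{prop:energy}. If $\bar g$ is not a
polynomial of degree less than $2\ell$, then $m_n\ne0$ for some even $n\ge2\ell$.
The corresponding term is positive unless $\bv$ is sharp.
\end{proof}

\section{Failure of Universality}\label{sec:failure}

To prove Theorem~\ref{thm:gap}, we show that the target $\norm{x}^2$ and targets
of very high degree make incompatible demands on the directions. Define the
coherence of $\bv$ by $\coh(\bv)=\max_{i\ne j}|t_{ij}|$. Throughout this section,
$k=r-d\ge2$.

\begin{lemma}\label{lem:necessary}
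If $\bw$ is universal, then $\bw$ minimizes the coherence on $(\Sd)^r$, and
$\sum_jc_jw_jw_j^t=I$ for some $c\in\R^r$.
\end{lemma}

\begin{proof}
Any configuration containing an orthonormal basis represents $f_2$ exactly, since
$f_2$ is a multiple of $\norm{x}^2-d$. Hence $\Err(f_2;\bw)=0$. Applying $P_2$
shows that $f_2$ lies in the span of the $e_2^{w_j}$, and comparing quadratic
terms gives the second assertion.

If $\coh(\bv)<1$, the matrix $(t_{ij}^n)$ tends to the identity as $n\to\infty$
through even values. For large $n$, $\Phi_n(\bv)$ is the sum of the entries of
its inverse, so
\[
  \Phi_n(\bv)=r-\sum_{i\ne j}t_{ij}^n+O\bigl(\coh(\bv)^{2n}\bigr).
\]
If $\coh(\bv)=1$, two directions can be merged, and Lemma~\ref{lem:trace} with
$B=t^{n/2}$ gives $0\le\Phi_n(\bv)\le r-1$. In both cases,
$(r-\Phi_n(\bv))^{1/n}\to\coh(\bv)$. The first assertion now follows from
Proposition~\ref{prop:error}.
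\end{proof}

The second of these conditions bounds the coherence from below. Write $K_n^{(k)}$
for the moment $K_n$ in dimension $k$.

\begin{lemma}\label{lem:coherence-lower}
Suppose that $\sum_jc_jv_jv_j^t=I$ and that $\coh(\bv)\le x/r$, where $x^2<r/2$.
Then, for every integer $p\ge2$,
\begin{equation}\label{eq:coherence}
  K_{2p}^{(k)}\,k^{2p-1}\le x^{2p-2}\Bigl(1+\frac{x^{2p}}r\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=x^2/r<1/2$. For each $i$,
\[
  c_i+\sum_{j\ne i}c_jt_{ij}^2=1,\qquad\sum_{j\ne i}t_{ij}^2\le\eta .
\]
These relations give first $\max_j|c_j|\le2$, then $c_i\ge1-2\eta>0$, and then
$1-\eta\le c_i\le1$. The matrix $(\sqrt{c_ic_j}\,t_{ij})$ is an orthogonal
projection of rank $d$. The complementary projection $M$ has rank $k$, so
$M_{ij}=\ip{u_i}{u_j}$ for some $u_1,\ldots,u_r\in\R^k$. We have
$0\le M_{ii}\le\eta$, and $|M_{ij}|\le x/r$ for $i\ne j$. Since
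$\tr M=\tr M^2=k$,
\[
  \sum_{i,j}M_{ij}^{2p}\le(x/r)^{2p-2}k+\eta^{2p-1}k .
\]

For a lower bound we use Sidelnikov's inequality, which has a short proof. Let
$T=\sum_iu_i^{\otimes2p}$ and $T_0=\E[U^{\otimes2p}]$, where $U$ is uniform on
$S^{k-1}$. Then $\norm{T_0}^2=K_{2p}^{(k)}$ and
$\ip T{T_0}=K_{2p}^{(k)}\sum_iM_{ii}^p$. By Cauchy--Schwarz and convexity,
\[
  \sum_{i,j}M_{ij}^{2p}=\norm{T}^2
  \ge K_{2p}^{(k)}\Bigl(\sum_iM_{ii}^p\Bigr)^2
  \ge K_{2p}^{(k)}\,\frac{k^{2p}}{r^{2p-2}} .
\]
Combining the two bounds and multiplying by $r^{2p-2}/k$ gives
\eqref{eq:coherence}.
\end{proof}

Configurations of smaller coherence come from a construction of Bukh and
Cox~\cite{BC}. Let $J_b$ be the $b\times b$ matrix of ones.

\begin{lemma}\label{lem:coherence-upper}
Let $C$ be a symmetric $N\times N$ matrix with unit diagonal and entries in
$[-1,1]$, whose largest eigenvalue $\lambda$ has multiplicity at least $k$. If
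$r\ge42N$, then some $\bv\in(\Sd)^r$ satisfies $r\coh(\bv)\le1.05\,N/\lambda$.
\end{lemma}

\begin{proof}
Let $b=\lfloor r/N\rfloor$, and note that $\lambda\ge1$. The matrix
\[
  \frac{b\lambda I-C\otimes J_b}{b\lambda-1}
\]
is positive semidefinite, has unit diagonal, and has rank at most $Nb-k$. Its
direct sum with the identity of order $r-Nb$ is the Gram matrix of $r$ unit
vectors in $\R^{r-k}=\R^d$. Their coherence is at most $1/(b\lambda-1)$. Finally,
$b\lambda-1\ge(r/N-2)\lambda\ge r\lambda/(1.05\,N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We will choose $c\le1/10$. The hypothesis gives $r\ge k^2/c^2\ge100k^2$, which
ensures that $r\ge42N$ and $x^2<r/2$ in both cases below. Suppose that $\bw$ is
universal. By the three preceding lemmas, \eqref{eq:coherence} then holds
whenever $x\ge1.05\,N/\lambda$ for a matrix $C$ as in
Lemma~\ref{lem:coherence-upper}.

By the prime number theorem for arithmetic progressions, there is $k_0\ge18$ such
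that for every $k\ge k_0$ some prime $q\equiv1\pmod4$ satisfies
$2k\le q+1\le2.2k$.

Suppose first that $k\ge k_0$. Let $C$ be the identity plus the Paley conference
matrix of order $N=q+1$. The latter is symmetric, has zero diagonal and
off-diagonal entries $\pm1$, and has square $qI$~\cite{Paley}. Thus
$\lambda=1+\sqrt q\ge\sqrt N$, with multiplicity $N/2\ge k$. Since
$1.05^2\cdot2.2<2.5$, we may take $x^2=2.5k$. With $p=2$ and
$K_4^{(k)}=3/(k(k+2))$, dividing \eqref{eq:coherence} by $k$ gives
\[
  2.7\le\frac{3k}{k+2}\le2.5+\frac{16k^2}r\le2.66,
\]
a contradiction.

Suppose next that $2\le k<k_0$. Take $C=2I-J_{k+1}$, for which $\lambda=2$ has
multiplicity $k$. Since $1.05(k+1)/2\le0.8k$, we may take $x=0.8k$, and
\eqref{eq:coherence} gives
\[
  kK_{2p}^{(k)}\le0.8^{2p-2}\bigl(1+k_0^{2p}/r\bigr).
\]
For fixed $k$, we have $(K_{2p}^{(k)})^{1/(2p)}\to1$ as $p\to\infty$. We can
therefore fix $p$ so that $kK_{2p}^{(k)}>2\cdot0.8^{2p-2}$ for all $2\le k<k_0$.
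Taking $c\le k_0^{-p}$ ensures that $r\ge k_0^{2p}$, and we again reach a
contradiction.
\end{proof}

\begin{remark}
We do not determine all pairs $(d,r)$ that admit a universal configuration, and
we do not know whether every universal configuration is sharp. The $60$ axes of
the $600$-cell~\cite{CK} and the seven lines in $\R^3$ studied by Cohn and
Woo~\cite{CW} are natural test cases. They are not sharp, but they minimize every
$I_n$ with $n$ even when the weights are required to be equal.
\end{remark}

\section{A Characterization of Gaussian Scale Mixtures}\label{sec:mixtures}

In this section $\mu$ is regular and rotation invariant, and $R_0\in(0,\infty]$
is the radius of $\Omega$. Norms and inner products of functions are those of
$L^2(\mu)$. We first turn universality into an inequality that involves no target.

\begin{lemma}\label{lem:dual}
Suppose that $(v,w)$ is universal for $\mu$ and that $\ip vw\ge0$. Then, for every
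bounded even measurable $g$ and all $v',w'\in\Sd$,
\[
  \ip{g^v}{g^w}\le\ip{g^{v'}}{g^{w'}} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the closure of the space of sums of ridge functions in the
directions $v,w$, and let $E$ be the orthogonal projection onto it. Define $E'$
in the same way for $v',w'$, and put $G=g^{v'}+g^{w'}$. For every radial $F$,
universality gives
\[
  |\ip FG|\le\norm{E'F}\,\norm{G}\le\norm{EF}\,\norm{G} .
\]
So $EF\mapsto\ip FG$ is a well-defined bounded functional on a subspace of
$\mathcal V$. By the Riesz representation theorem, there is $h\in\mathcal V$ with
\begin{equation}\label{eq:riesz}
  \norm{h}\le\norm{G},\qquad\ip Fh=\ip FG\quad\text{for every radial }F .
\end{equation}

We claim that $h=a_1^v+a_2^w$ on $\Omega$, with $a_1,a_2$ locally integrable on
$(-R_0,R_0)$. If $v\ne w$, choose linear coordinates with $y_1=\ip vx$ and
$y_2=\ip wx$. By regularity, convergence in $L^2(\mu)$ implies convergence in
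$L^2_{\mathrm{loc}}(\Omega)$. Hence $\partial_1\partial_2h=0$ and $\partial_ih=0$
for $i\ge3$, in the sense of distributions. Since $\Omega$ is convex,
$\partial_1h$ is a distribution in $y_1$ alone. Let $a_1$ be a primitive of it.
Then $h-a_1(y_1)$ is a distribution $a_2$ in $y_2$ alone. Integrating $h$ against
test functions of the other variables on small boxes shows that $a_1$ and $a_2$
are locally integrable. If $v=w$, the claim holds in the same way with $a_2=0$.

Let $U$ be the reflection that exchanges $v$ and $w$, with $U=I$ if $v=w$.
Averaging $h$ over the maps $\pm I,\pm U$ preserves \eqref{eq:riesz}. We may
therefore assume that $h=a^v+a^w$ with $a$ even.

By \eqref{eq:riesz}, $h$ and $G$ have the same mean on almost every sphere of
radius $R<R_0$ about the origin. This says that
\[
  \int_0^R\bigl(a(t)-g(t)\bigr)(R^2-t^2)^{(d-3)/2}\,dt=0
  \qquad\text{for almost every }R<R_0 .
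\]
Equivalently, the function $z(u)=(a-g)(\sqrt u)/\sqrt u$, which is locally
integrable on $[0,R_0^2)$, has zero convolution with $u^{(d-3)/2}$ on that
interval. Convolving once more with $u^{(d-3)/2}$ shows that the $(d-1)$-fold
primitive of $z$ vanishes. Hence $a=g$ almost everywhere on $(-R_0,R_0)$.

We conclude that $\norm{g^v+g^w}\le\norm{g^{v'}+g^{w'}}$. The four ridge
functions have the same norm, so the lemma follows.
\end{proof}

We will also use the Bernstein--Widder theorem~\cite{Widder}. It states that if
$f$ is continuous on $(0,\infty)$ and $(a,b)\mapsto f(a+b)$ is a positive
semidefinite kernel on $(0,\infty)$, then
$f(u)=\int_\R e^{-\lambda u}\,d\nu(\lambda)$ for some positive measure $\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
Assume (iii), and let $F$ and the $g_j^{v_j}$ belong to $L^2(\mu)$. For almost
every value of $\theta$, Theorem~\ref{thm:rearrangement} applies to
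$F(\theta\,\cdot)$ and the profiles $g_j(\theta\,\cdot)$, whose averaged profile
is $\bar g(\theta\,\cdot)$. Squaring and integrating over $\theta$ gives the same
inequality in $L^2(\mu)$, which proves (ii). An orthonormal pair is sharp, so
(ii) implies (i).

Assume (i). After changing a sign, the universal pair has inner product
$\rho_0\in[0,1]$. Write the characteristic function of $\mu$ as
$\psi(\norm{\xi}^2)$. The function $\psi$ is real, bounded and continuous, with
$\psi(0)=1$. It tends to $0$ at infinity because $\mu$ has a density.

Apply Lemma~\ref{lem:dual} to a finite sum $g(t)=\sum_i\alpha_i\cos(s_it)$, where
$\alpha_i\in\R$ and $s_i>0$ are arbitrary. It shows that
\[
  \Gamma_\psi(\rho)=\sum_{i,j}\alpha_i\alpha_j
  \bigl[\psi(s_i^2+s_j^2+2\rho s_is_j)+\psi(s_i^2+s_j^2-2\rho s_is_j)\bigr]
\]
attains its minimum over $[0,1]$ at $\rho_0$. This property passes to dilates of
$\psi$ and to their averages. It therefore holds for
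\[
  \chi(u)=\int_0^\infty\psi(yu)\,\zeta(y)\,dy,
\]
where $\zeta$ is any smooth probability density with compact support in
$(0,\infty)$. The function $\chi$ is continuous on $[0,\infty)$, with
$\chi(0)=1$ and $\chi(\infty)=0$. Substituting $y'=yu$ and differentiating shows
that $\chi$ is smooth on $(0,\infty)$ and that $u\chi'(u)$ is bounded.

We first show that $\rho_0=0$. A single cosine gives
\[
  \Gamma_\chi(\rho)=\chi\bigl(2s^2(1+\rho)\bigr)+\chi\bigl(2s^2(1-\rho)\bigr).
\]
As $s\to\infty$, we have $\Gamma_\chi(1)\to1$ and $\Gamma_\chi(0)\to0$, so
$\rho_0\ne1$. If $0<\rho_0<1$, then $\Gamma_\chi'(\rho_0)=0$ for every $s$. This
means that $\chi'(u)=\chi'(\kappa u)$ for all $u>0$, where
$\kappa=(1+\rho_0)/(1-\rho_0)>1$. Iterating and using $\chi'(\infty)=0$ gives
$\chi'\equiv0$, which is impossible.

Thus the even function $\Gamma_\chi$ has a minimum at $0$, and
\[
  0\le\Gamma_\chi''(0)=8\sum_{i,j}\alpha_is_i^2\,\alpha_js_j^2\,
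  \chi''(s_i^2+s_j^2).
\]
Since the $\alpha_i$ and $s_i$ are arbitrary, the Bernstein--Widder theorem gives
$\chi''(u)=\int e^{-\lambda u}\,d\nu(\lambda)$. As
$\int_1^\infty\chi''=-\chi'(1)$ is finite, $\nu$ is carried by $(0,\infty)$.
Integrating twice from infinity, we obtain
\[
  \chi(u)=\int_{(0,\infty)}e^{-\lambda u}\lambda^{-2}\,d\nu(\lambda).
\]
So $\chi$ is the Laplace transform of a probability measure.

Now let $\zeta$ concentrate at $1$. Then $\chi\to\psi$ pointwise. By the
continuity theorem for Laplace transforms, $\psi$ is the Laplace transform of a
probability measure on $[0,\infty)$. This measure has no atom at $0$, because
$\psi(\infty)=0$. Hence
$\psi(\norm{\xi}^2)=\E\bigl[e^{-\theta^2\norm{\xi}^2/2}\bigr]$ for some random
variable $\theta>0$, which is (iii).
\end{proof}

\end{document}
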